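# Top-k SGD with Error Feedback Can Overfit Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback is the standard correction for the bias of gradient compression, and it removes the compression ratio from the leading term of the training error. We show that it does not do the same for the test error. We study averaged stochastic gradient descent (SGD) with error feedback, using one example per step, on convex losses whose smoothness, Lipschitz constant and minimizer norm are at most one. Let $n$ be the sample size, $T$ the number of steps, $\eta$ the step size and $\delta$ the contraction parameter of the compressor.

For $\eta\le\delta/6$ and $1\le\eta T\le n$, the generalization gap is $O(\eta T/n+\eta^3T/\delta+\eta^2/\delta^2)$. For Top-$k$ sparsification in dimension $d$, where $\delta=k/d$, we prove the lower bound $\Omega(\eta T/n+\min\{1,\eta^3T/\delta\})$. It holds for $\eta\le\delta/6$ and $16\le k\le d/2$, once $d/n$, $T/(n\log n)$ and $\eta T$ exceed a universal constant. The two bounds match if also $\eta T\ge1/\delta$ and $\eta^3T\le\delta$.

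In particular, there are problems with $T\asymp n\log n$, $\eta=T^{-1/2}$ and $\delta\asymp T^{-1/2}$ on which Top-$k$ has optimization error $O(T^{-1/2})$ and constant excess risk. With the same parameters, Random-$k$ with error feedback has excess risk $O(\sqrt{\log n/n})$.

## 1 Introduction

Many training algorithms accept a biased gradient in exchange for robustness or cheaper iterations. Zeng and Lei (2026) developed a stability theory for these biased stochastic gradient methods (BSGMs) on smooth convex problems. They showed that Zeroth-order SGD and Clipped-SGD, when suitably tuned, are as stable as SGD. They left sparsification and other biased compression operators for future work. Two operators are central here.

- **Top-$k$** keeps the $k$ largest of the $d$ coordinates of an update.
- **Random-$k$** keeps $k$ coordinates chosen independently of the data.

Both are commonly combined with *error feedback*, which stores the discarded coordinates and adds them to the next update (Seide et al., 2014; Stich et al., 2018). With $\delta=k/d$, the optimization error is then $O(1/\sqrt T+1/(\delta T))$ (Stich and Karimireddy, 2020). Compression therefore costs only a constant factor in training once $T\gtrsim\delta^{-2}$.

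This guarantee applies to the population risk if each example is used once. When examples are reused, it concerns only the empirical risk. We ask whether the stability of SGD extends to compression with error feedback and, if it does not, how much is lost.

Our answers concern constant step sizes $\eta\le\delta/6$, one example per step, and the normalized class of Assumption 3.1.

- For every contractive compressor and $1\le\eta T\le n$, compression adds at most order $\eta^3T/\delta+\eta^2/\delta^2$ to the squared on-average model stability and to the generalization gap.
- For Top-$k$, the term $\eta^3T/\delta$ is necessary as long as it is at most one, although it does not decrease with $n$. The construction needs $16\le k\le d/2$, dimension at least linear in $n$, logarithmically many passes, and $\eta T$ above a constant.
- Random-$k$ with error feedback retains the uniform stability of SGD. Top-$k$ never has a larger compression error on a given vector, yet it can generalize far worse.
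- Tuning the step size does not remove the loss. For $k$ and $d$ as above and $T\gtrsim n\log n+\delta^{-5/2}$, the best worst-case excess risk of Top-$k$ is of order $n^{-1/2}+\delta^{-1/4}T^{-1/2}$.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the main bounds, which Section 5 applies to specific compressors and step sizes. Sections 6 and 7 contain the proofs, and Section 8 concludes.

## 2 Related Work

**Algorithmic stability.** Bousquet and Elisseeff (2002) related stability to generalization. For smooth convex losses, Hardt et al. (2016) proved that SGD has stability $O(\eta T/n)$, which is tight (Zhang et al., 2022). Lei and Ying (2020) introduced on-average model stability, which Zeng and Lei (2026) bounded for BSGMs under a Lipschitz-type condition on the estimator and its bias.

On the negative side, Boudou et al. (2026) showed that non-affine aggregation of the current gradients fails to preserve monotonicity and degrades stability. Shin and Park (2026) studied the effect of rounding parameters to a fixed-point grid. The updates in these two works have no error buffer. A buffer makes lower bounds harder, since compression then only postpones an update.

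**Overfitting in convex optimization.** Feldman (2016) used codes indexed by subsets of the sample space to construct bad empirical minimizers. Gradient methods can overfit nonsmooth convex losses (Amir et al., 2021; Livni, 2024; Schliserman et al., 2025; Vansover-Hager et al., 2025; Burla and Livni, 2026). We borrow Feldman's test loss, and we take from Livni and from Schliserman et al. the idea of recording the sample in the iterate. Our losses are smooth, so uncompressed SGD is stable on them and the instability must come from the compressor.

**Compression with error feedback.** Convergence was analyzed by Stich et al. (2018), Karimireddy et al. (2019) and Stich and Karimireddy (2020). Thomsen et al. (2026) give tight optimization analyses. Our upper bounds use the virtual iterates and the error recursion from this literature.

Karimireddy et al. (2019) also argued that error feedback benefits generalization in least squares, because the iterates stay near the span of the gradients. Sparsification by a fixed threshold was studied by Strom (2015) and Sahu et al. (2021), and it serves as a tool in our proof. We know of no earlier matching generalization bounds for error feedback on smooth convex losses.

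## 3 Background

### 3.1 Problem Setup

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample and $f(\mathbf w;z)$ a loss on $\mathbb R^d$. Write
$$F(\mathbf w)=\mathbb E_z f(\mathbf w;z),\qquad F_S(\mathbf w)=\frac1n\sum_{i=1}^nf(\mathbf w;z_i).$$
The norm $\|\cdot\|$ is Euclidean. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

**Assumption 3.1** *Each $f(\cdot;z)$ is nonnegative, convex, $1$-smooth and $1$-Lipschitz. The risk $F$ is finite and has a minimizer $\mathbf w^*$ with $\|\mathbf w^*\|\le1$.*

Let $\mathcal P$ be the class of these problems. For an algorithm with output $\mathcal A(S)$, define the generalization gap and the optimization error by
$$\mathrm{gen}=\mathbb E[F(\mathcal A(S))-F_S(\mathcal A(S))],\qquad \mathrm{opt}=\mathbb E[F_S(\mathcal A(S))-F_S(\mathbf w^*)].$$
Their sum is the excess risk, $\mathrm{risk}=\mathbb EF(\mathcal A(S))-F(\mathbf w^*)$.

### 3.2 Algorithmic Stability

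Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$. Runs on $S$ and $S^{(i)}$ share their internal randomness.

**Definition 3.2 (Lei and Ying 2020)** *The on-average model stability $\epsilon\ge0$ of $\mathcal A$ is given by*
$$\epsilon^2=\frac1n\sum_{i=1}^n\mathbb E\|\mathcal A(S)-\mathcal A(S^{(i)})\|^2.$$

We use the following standard facts.

**Lemma 3.3 (Hardt et al. 2016; Lei and Ying 2020)** *Let Assumption 3.1 hold.*

*(a) Every algorithm satisfies $|\mathrm{gen}|\le\frac1n\sum_i\mathbb E\|\mathcal A(S)-\mathcal A(S^{(i)})\|\le\epsilon$.*

*(b) Gradients are co-coercive:*
$$\langle\nabla f(\mathbf w;z)-\nabla f(\mathbf w';z),\mathbf w-\mathbf w'\rangle\ge\|\nabla f(\mathbf w;z)-\nabla f(\mathbf w';z)\|^2.$$

*(c) For SGD with $\eta\le2$, replacing $z_i$ moves each iterate by at most $2\eta N_i$, where $N_i$ is the number of times that index $i$ is drawn.*

### 3.3 SGD with Error Feedback

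A possibly random map $\mathcal C$ is *$\delta$-contractive*, for $\delta\in(0,1]$, if
$$\mathbb E\|\mathbf p-\mathcal C(\mathbf p)\|^2\le(1-\delta)\|\mathbf p\|^2\quad\text{for all }\mathbf p.$$
Top-$k$ keeps $k$ coordinates of largest magnitude, with ties broken arbitrarily. Random-$k$ keeps a uniformly random set of $k$ coordinates, without rescaling. Both are contractive with $\delta=k/d$.

**Definition 3.4 (EF-SGD)** *Let $\mathbf w_1=\mathbf e_1=0$. For $t=1,\dots,T$, draw $i_t$ uniformly from $[n]$ and set*
$$\mathbf p_t=\mathbf e_t+\eta\nabla f(\mathbf w_t;z_{i_t}),\qquad \mathbf w_{t+1}=\mathbf w_t-\mathcal C(\mathbf p_t),\qquad \mathbf e_{t+1}=\mathbf p_t-\mathcal C(\mathbf p_t).$$
*Each step uses fresh randomness. The output is $\mathcal A(S)=\frac1T\sum_{t=1}^T\mathbf w_t$.*

The *virtual iterate* $\mathbf x_t=\mathbf w_t-\mathbf e_t$ satisfies
$$\mathbf x_{t+1}=\mathbf x_t-\eta\nabla f(\mathbf w_t;z_{i_t}).\tag{3.1}$$

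## 4 Main Results

### 4.1 Upper Bounds for Contractive Compressors

Our first theorem requires no continuity of the compressor. Part (a) is the rate of Stich and Karimireddy (2020), here with the population minimizer as comparator. The proof is in Section 6.1.

**Theorem 4.1 (Upper bounds)** *Let Assumption 3.1 hold and let $\mathcal C$ be $\delta$-contractive. Suppose that $\eta\le\delta/6$ and $1\le\eta T\le n$, and put*
$$\Lambda=\frac{\eta^3T}{\delta}+\frac{\eta^2}{\delta^2}.$$
*Then EF-SGD satisfies*
$$\text{(a)}\ \ \mathrm{opt}\lesssim\frac1{\eta T}+\eta,\qquad \text{(b)}\ \ \epsilon^2\lesssim\frac{\eta^2T}n+\frac{\eta^2T^2}{n^2}+\Lambda,\qquad \text{(c)}\ \ \mathrm{gen}\lesssim\frac{\eta T}n+\Lambda.$$

**Remark 4.2 (Comparison with the BSGM analysis)** By Eq. (3.1), the virtual sequence is a gradient method whose bias has norm at most $\|\mathbf e_t\|$. Put $\mathcal E=\sum_t\mathbb E\|\mathbf e_t\|^2$. Inserting this estimate into the bias term of Zeng and Lei (2026, Theorem 4.3) gives $\eta^2T\mathcal E$. Our proof gives $\eta\mathcal E$, which is smaller by a factor of $\eta T$.

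Moreover, combining (b) with Lemma 3.3(a) would put $\sqrt\Lambda$ into the generalization gap. We obtain $\Lambda$ by expanding the gap around the output of uncompressed SGD.

### 4.2 Lower Bounds for Top-k

The next theorem is our main result. It is proved in Section 6.2.

**Theorem 4.3 (Lower bounds)** *There is a universal constant $C_0$ with the following property. Let $n\ge2$, $16\le k\le d/2$ and $\delta=k/d$. Suppose that*
$$d\ge C_0n,\qquad T\ge C_0n\log n,\qquad \eta T\ge C_0,\qquad \eta\le\delta/6.$$
*Then there is a problem in $\mathcal P$ on which EF-SGD with Top-$k$, under any tie-breaking rule, satisfies*
$$\epsilon^2\gtrsim\frac{\eta^2T^2}{n^2}+\frac{\eta^3T}\delta,\qquad \mathrm{gen}\gtrsim\frac{\eta T}n+\min\Big\{1,\frac{\eta^3T}\delta\Big\},\qquad \mathrm{risk}\gtrsim\min\Big\{1,\frac{\eta^3T}\delta\Big\}.$$

**Remark 4.4 (Tightness)** Suppose in addition that $1/\delta\le\eta T\le n$ and $\eta^3T\le\delta$. Then $\Lambda\le2\eta^3T/\delta$, and the two theorems give
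$$\sup_{\mathcal P}\epsilon^2\asymp\frac{\eta^2T^2}{n^2}+\frac{\eta^3T}\delta,\qquad \sup_{\mathcal P}\mathrm{gen}\asymp\frac{\eta T}n+\frac{\eta^3T}\delta.$$
The condition $\eta^3T\le\delta$ is automatic if $\eta^2T\le1$, which is the step size regime of Zeng and Lei (2026). After rescaling to $L$-smooth, $G$-Lipschitz losses with $\|\mathbf w^*\|\le G/L$, the compression term in the gap is $G^2L^2\eta^3T/\delta$.

**Remark 4.5 (Mechanism)** The construction has three steps.

1. Gradient noise on $k$ coordinates makes Top-$k$ act on all other coordinates as an exact threshold $\theta\asymp\eta/\sqrt k$.
2. Under this threshold, a coordinate in a convex valley can either rest at the bottom or jump across it indefinitely. An arbitrarily small force, determined by the sample, selects the coordinates that oscillate.
3. Each oscillation pushes another coordinate along the valley, by a total of order $\theta\sqrt{\eta T}$.

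With order $d$ such coordinates, the squared displacement is of order $d\theta^2\eta T\asymp\eta^3T/\delta$. We arrange for only unseen examples to penalize its direction.

## 5 Applications

Table 1 compares the methods at the usual step size. The proofs for this section are in Section 7.

**Table 1.** Worst-case bounds for $\eta=T^{-1/2}$, under the conditions of Corollary 5.2.

| Algorithm | Optimization error | Generalization gap | Reference |
|---|---|---|---|
| SGD | $O(1/\sqrt T)$ | $O(\sqrt T/n)$ | Hardt et al. (2016) |
| EF-SGD, Random-$k$ | $O(1/\sqrt T)$ | $O(\sqrt T/n)$ | Theorem 5.1 |
| EF-SGD, Top-$k$ | $O(1/\sqrt T)$ | $\Theta\big(\sqrt T/n+1/(\delta\sqrt T)\big)$ | Corollary 5.2 |

### 5.1 Random-k Sparsification

The compression term disappears when the coordinates are chosen at random.

**Theorem 5.1 (Stability of Random-$k$)** *Let Assumption 3.1 hold, let $\mathcal C$ be Random-$k$ and let $\eta\le\delta/6$. For any datasets $S,\widetilde S$ that differ in one example,*
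$$\mathbb E\|\mathcal A(S)-\mathcal A(\widetilde S)\|\le\frac{4\eta T}n.$$
*If also $1\le\eta T\le n$, then $\mathrm{risk}\lesssim\frac1{\eta T}+\eta+\frac{\eta T}n$.*

### 5.2 Top-k with the Standard Step Size

**Corollary 5.2** *Let $n\ge2$, $16\le k\le d/2$ and $d\ge C_0n$. Let $\eta=T^{-1/2}$, where*
$$\max\{C_0n\log n,\ C_0^2,\ 36/\delta^2\}\le T\le n^2.$$
*Then EF-SGD with Top-$k$ satisfies*
$$\sup_{\mathcal P}\mathrm{opt}\lesssim\frac1{\sqrt T},\qquad \sup_{\mathcal P}\mathrm{gen}\asymp\frac{\sqrt T}n+\frac1{\delta\sqrt T},\qquad \sup_{\mathcal P}\mathrm{risk}\gtrsim\frac1{\delta\sqrt T}.$$

**Remark 5.3** For large $n$, take $T=\lceil C_0n\log n\rceil$ and $6/\sqrt T\le\delta\le12/\sqrt T$. Top-$k$ then has the optimization guarantee of SGD and constant worst-case excess risk. Random-$k$ has excess risk $O(\sqrt{\log n/n})$ on every problem in $\mathcal P$.

In the excess risk bound, the factor $\log n$ only ensures that every example is drawn in the first quarter of the run. If the data are processed in epochs, in any order, the excess risk bound of Theorem 4.3 holds with $T\ge4n$ in place of $T\ge C_0n\log n$.

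### 5.3 Top-k with a Tuned Step Size

A smaller step reduces overfitting and slows optimization. The next corollary identifies the best balance.

**Corollary 5.4** *There is a universal constant $C_1$ such that, if $n\ge2$, $16\le k\le d/2$, $d\ge C_0n$ and $T\ge C_1\max\{n\log n,\delta^{-5/2}\}$, then*
$$\inf_{0<\eta\le\delta/6}\ \sup_{\mathcal P}\ \mathrm{risk}\asymp\begin{cases}\dfrac1{\sqrt n}+\dfrac1{\delta^{1/4}\sqrt T}&\text{for Top-}k,\\[3mm] \dfrac1{\sqrt n}&\text{for Random-}k.\end{cases}$$

Within this range, Top-$k$ attains the statistical rate $n^{-1/2}$ if and only if $T\gtrsim n\sqrt{d/k}$.

## 6 Proofs on Main Results

### 6.1 Proofs on Upper Bounds

Let $\tilde{\mathbf w}_t$ be uncompressed SGD, started at zero with the same indices and step size. Let $\widetilde{\mathcal A}(S)$ be the average of its first $T$ iterates. Define
$$\mathcal E=\sum_{t=1}^{T+1}\mathbb E\|\mathbf e_t\|^2,\qquad \mathcal H=\sum_{t=1}^T\mathbb E\|\nabla F_S(\mathbf w_t)\|^2,\qquad \widetilde{\mathcal H}=\sum_{t=1}^T\mathbb E\|\nabla F_S(\tilde{\mathbf w}_t)\|^2.$$

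**Lemma 6.1** *Under the assumptions of Theorem 4.1,*
$$\mathbb E\|\mathcal A(S)-\widetilde{\mathcal A}(S)\|^2\lesssim\Lambda\qquad\text{and}\qquad \mathcal H+\mathcal E\lesssim\eta^{-1}+\eta T.$$

**Proof** Put $\mathbf d_t=\mathbf x_t-\tilde{\mathbf w}_t$ and $\mathbf g_t=\nabla f(\mathbf w_t;z_{i_t})-\nabla f(\tilde{\mathbf w}_t;z_{i_t})$. Eq. (3.1), co-coercivity and $\eta\le1/2$ give
$$\begin{aligned}\|\mathbf d_{t+1}\|^2&=\|\mathbf d_t\|^2-2\eta\langle\mathbf g_t,\mathbf w_t-\tilde{\mathbf w}_t\rangle+2\eta\langle\mathbf g_t,\mathbf e_t\rangle+\eta^2\|\mathbf g_t\|^2\\&\le\|\mathbf d_t\|^2-\tfrac\eta2\|\mathbf g_t\|^2+\eta\|\mathbf e_t\|^2.\end{aligned}$$
Hence $\mathbb E\|\mathbf d_t\|^2\le\eta\mathcal E$ and $\sum_t\mathbb E\|\mathbf g_t\|^2\le2\mathcal E$. By Jensen's inequality and $\eta T\ge1$,
$$\mathbb E\|\mathcal A(S)-\widetilde{\mathcal A}(S)\|^2\le2\eta\mathcal E+\frac{2\mathcal E}T\le4\eta\mathcal E,\qquad \mathcal H\le2\widetilde{\mathcal H}+4\mathcal E.\tag{6.1}$$

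The stochastic gradient has conditional variance at most one. Contractivity and Young's inequality therefore yield
$$\begin{aligned}\mathbb E\|\mathbf e_{t+1}\|^2&\le(1-\delta)\,\mathbb E\|\mathbf e_t+\eta\nabla F_S(\mathbf w_t)\|^2+\eta^2\\&\le\Big(1-\frac\delta2\Big)\mathbb E\|\mathbf e_t\|^2+\frac{2\eta^2}\delta\mathbb E\|\nabla F_S(\mathbf w_t)\|^2+\eta^2.\end{aligned}$$
Summation gives $\mathcal E\le4\eta^2\mathcal H/\delta^2+2\eta^2T/\delta$. Since $16\eta^2/\delta^2\le1/2$, Eq. (6.1) implies
$$\mathcal E\le\frac{16\eta^2}{\delta^2}\widetilde{\mathcal H}+\frac{4\eta^2T}\delta.\tag{6.2}$$

It remains to bound $\widetilde{\mathcal H}$. Summing the descent inequality for SGD gives
$$\eta\widetilde{\mathcal H}\le F(0)-\mathbb EF_S(\tilde{\mathbf w}_{T+1})+\eta^2T/2.$$
Smoothness gives $F(0)\le F(\mathbf w^*)+1/2$. Lemma 3.3 gives $\mathbb EF_S(\tilde{\mathbf w}_{T+1})\ge F(\mathbf w^*)-2\eta T/n$. Thus $\eta\widetilde{\mathcal H}\lesssim1+\eta^2T$. Substituting this into Eqs. (6.2) and (6.1), and using $\eta\le\delta$, proves both claims. ■

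**Proof of Theorem 4.1** For (a), convexity gives
$$\langle\nabla F_S(\mathbf w_t),\mathbf x_t-\mathbf w^*\rangle\ge F_S(\mathbf w_t)-F_S(\mathbf w^*)-\tfrac12\|\nabla F_S(\mathbf w_t)\|^2-\tfrac12\|\mathbf e_t\|^2.$$
Expanding $\|\mathbf x_{t+1}-\mathbf w^*\|^2$ and summing over $t$, we get
$$\mathrm{opt}\le\frac1{2\eta T}+\frac\eta2+\frac{\mathcal H+\mathcal E}{2T}.$$
Lemma 6.1 completes this part.

For (b), we have $\mathbb EN_i^2\le T/n+T^2/n^2$. Apply Lemma 3.3(c) to $\widetilde{\mathcal A}$, and Lemma 6.1 to both $S$ and $S^{(i)}$.

For (c), write $D=F-F_S$, $\mathbf w=\mathcal A(S)$ and $\tilde{\mathbf w}=\widetilde{\mathcal A}(S)$. Smoothness of $F$, convexity of $F_S$ and Young's inequality give
$$D(\mathbf w)\le D(\tilde{\mathbf w})+\tfrac12\|\nabla D(\tilde{\mathbf w})\|^2+\|\mathbf w-\tilde{\mathbf w}\|^2.$$
The first term has expectation at most $2\eta T/n$, and the last has expectation $O(\Lambda)$.

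For the middle term we adapt the second moment argument of Bousquet and Elisseeff (2002). Let $X_i=\nabla F(\tilde{\mathbf w})-\nabla f(\tilde{\mathbf w};z_i)$, so that $\|X_i\|\le2$. Fix $i\ne j$, and let $\tilde{\mathbf w}'$ be the SGD output after replacing both $z_i$ and $z_j$ by independent copies. Define $X_i',X_j'$ by substituting $\tilde{\mathbf w}'$ for $\tilde{\mathbf w}$ while keeping $z_i,z_j$. Independence gives $\mathbb E\langle X_i',X_j'\rangle=0$. Smoothness and Lemma 3.3(c) then give
$$\mathbb E\langle X_i,X_j\rangle\le8\,\mathbb E\|\tilde{\mathbf w}-\tilde{\mathbf w}'\|\le32\eta T/n.$$
Hence $\mathbb E\|\nabla D(\tilde{\mathbf w})\|^2\le(4+32\eta T)/n$, which proves (c). ■

### 6.2 Proofs on Lower Bounds

Assume the conditions of Theorem 4.3, with $C_0$ sufficiently large. We first define the problem and then compute the trajectory on it.

**Parameters and coordinates.** Let $z$ be uniform on $[N]$, where $N=4n$. Put
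$$\theta=\frac\eta{16\sqrt k},\quad M=\Big\lfloor\frac d{16}\Big\rfloor,\quad T_1=\Big\lfloor\frac T4\Big\rfloor,\quad P=\Big\lceil\frac{128}\eta\Big\rceil,\quad Q=\Big\lceil\sqrt{8T/P}\Big\rceil.$$
The vector $\mathbf w$ contains

- $k$ *filler* coordinates;
- $N$ *counter* coordinates, forming a vector $\mathbf m$;
- $M$ *cells* $(v_j,v_j',u_j,y_j)$, forming vectors $\mathbf v,\mathbf v',\mathbf u,\mathbf y$.

These take at most $d$ coordinates, and the loss ignores the rest.

Divide the cells into $B$ groups of size at most $r=\lfloor k/16\rfloor$, where $B=\lceil M/r\rceil\le3/\delta<P$. If cell $j$ is in group $l\in[B]$, its *start time* is $t_j=T_1+l$. Define
$$c_j=\frac\theta{\eta t_j},\qquad c=\frac\theta{\eta(P-\frac12)},\qquad \alpha=\frac{P-\frac12}{QP-\frac12},$$
$$\theta'=\eta cP,\qquad \theta''=\eta c\alpha QP,\qquad \rho=\theta''\,\frac{T+1-T_1}{QP}.$$
Since $T/P\ge\eta T/129$ is large, we have $t_j\le T$ and $2\le Q\le4\sqrt{T/P}$. We also have $\alpha\le1/Q$. It follows that
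$$\theta<\theta',\theta''\le1.01\theta,\qquad 8c_j\le\frac\theta2,\qquad 8c\le\frac\theta8,\qquad \alpha\rho\le\frac{2\theta T}{Q^2P}\le\frac\theta4,\tag{6.3}$$
$$\rho\ge\frac\theta8\sqrt{T/P}\ge300\theta,\qquad \rho^2M\gtrsim\frac{\eta^3T}\delta,\qquad \theta\sqrt M\le\frac1{64}.\tag{6.4}$$

**The code.** For each $V\subseteq[N]$, choose $\mathbf s_V\in\{\pm1\}^M$ so that
$$|\langle\mathbf s_V,\mathbf 1\rangle|\le M/10,\qquad |\langle\mathbf s_V,\mathbf s_{V'}\rangle|\le M/10\quad(V\ne V').\tag{6.5}$$
There are at most $4^N$ constraints. By Hoeffding's inequality, independent random signs violate each with probability at most $2e^{-M/200}$. A valid choice therefore exists when $M\ge400N$. Define the closed convex sets
$$K_z=\{\mathbf y:\ \langle\mathbf s_V,\mathbf y\rangle\le\rho M/8\ \text{ for all }V\not\ni z\}.$$

**The linear terms.** Define $\mathbf a_z\in\mathbb R^d$ as follows. Its $l$-th filler coordinate is $3\theta/\eta$ if $l\equiv z\pmod4$, and $-\theta/\eta$ otherwise. Its counter part is $(2\theta/\eta)(\mathbf 1_{z+1}-\mathbf 1_z)$, where $\mathbf 1_z$ is a standard basis vector and indices are cyclic. Its other coordinates vanish. Then
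$$\mathbb E_z\mathbf a_z=0,\qquad \tfrac1{16}\le\|\mathbf a_z\|\le\tfrac14.$$

**The reader.** This term turns the counters into a small force along a codeword. Consider count vectors $\nu\in\mathbb Z_{\ge0}^N$ with at most $n$ nonzero entries and total $|\nu|\le T$. Put
$$\mathbf m(\nu)=2\theta\sum_z\nu_z(\mathbf 1_z-\mathbf 1_{z+1}).$$
If $\mathbf m(\nu)=\mathbf m(\nu')$, then $\nu-\nu'$ is constant. The two vectors share a zero entry, so $\nu=\nu'$. Distinct counts therefore have images at least $2\theta$ apart in the maximum norm. Define the boxes
$$\mathcal B_\nu=\{(\mathbf m,\mathbf v,\mathbf v'):\ \|\mathbf m-\mathbf m(\nu)\|_\infty<\theta/2,\ \|(\mathbf v,\mathbf v')\|_\infty<2\theta\}.$$
There are finitely many, and their closures are disjoint. Using bump functions, choose a smooth compactly supported function $\Xi$ such that, on $\mathcal B_\nu$,
$$\Xi=\begin{cases}-\langle\mathbf s_{\operatorname{supp}\nu},\mathbf v-\mathbf v'\rangle&\text{if }|\nu|=T_1,\\0&\text{otherwise.}\end{cases}$$

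Let $\Psi_0$ be a radial Huber function that equals $\frac12\|(\mathbf m,\mathbf v,\mathbf v')\|^2$ on an open ball containing all the boxes and the support of $\Xi$. Choose $\gamma>0$ with $\gamma\|\nabla^2\Xi\|\le1$ everywhere, and set $\Psi=\Psi_0+\gamma\Xi$. Then $\Psi$ is convex, $2$-smooth and $\Gamma$-Lipschitz for some finite $\Gamma$. It is nonnegative, because its value and gradient vanish at zero.

**The loss.** For $a>0$, let $H_a$ be the function that vanishes on $(-\infty,0]$ and has derivative $\min\{a,s/8\}$ at $s\ge0$. It is convex, $\frac18$-smooth and $a$-Lipschitz, with slope exactly $a$ for $s\ge8a$. With $A=8+\eta T$, define
$$\begin{aligned}f(\mathbf w;z)={}&H_1(A+\langle\mathbf a_z,\mathbf w\rangle)&&\text{(linear term)}\\&+\lambda\Psi(\mathbf m,\mathbf v,\mathbf v')&&\text{(reader)}\\&+\sum_{j=1}^MH_{c_j}\big(\tfrac\theta2-v_j-v_j'\big)&&\text{(triggers)}\\&+\sum_{j=1}^M\ \sum_{\sigma=\pm1}H_c\big(\sigma(u_j-\tfrac{v_j}2)-\alpha y_j\big)&&\text{(oscillators)}\\&+H_{1/8}\big(\operatorname{dist}(\mathbf y,K_z)\big)&&\text{(test).}\end{aligned}\tag{6.6}$$
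By Eq. (6.4),
$$h:=\tfrac34H_{1/8}\big(0.03\rho\sqrt M\big)\gtrsim\min\{1,\eta^3T/\delta\}.\tag{6.7}$$
We choose $\lambda>0$ last, so small that
$$\lambda\le\tfrac1{16},\qquad \lambda\Gamma\eta T\le\tfrac\theta{100},\qquad \kappa:=\eta\lambda\gamma<\tfrac\theta T,\qquad \lambda M\theta^2\le h.\tag{6.8}$$

**Lemma 6.2** *The problem (6.6) belongs to $\mathcal P$, and $F(\mathbf w^*)\le H_1(A)+h/2$. On the ball $\|\mathbf w\|\le2\eta T$, which contains all iterates of EF-SGD with Top-$k$, the linear term has value $H_1(A)+\langle\mathbf a_z,\mathbf w\rangle$ and gradient $\mathbf a_z$.*

**Proof** The test term equals the Moreau envelope
$$\min_{\mathbf y'}\Big\{\tfrac18\operatorname{dist}(\mathbf y',K_z)+\tfrac1{16}\|\mathbf y-\mathbf y'\|^2\Big\}.$$
All five terms in Eq. (6.6) are thus convex and nonnegative. Their smoothness constants are at most $\frac1{128},\frac18,\frac14,\frac38,\frac18$, which sum to less than one.

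The trigger and oscillator of a cell together have gradient norm at most $\theta$, by Eq. (6.3). The Lipschitz constant of $f$ is therefore at most $\frac14+\lambda\Gamma+\theta\sqrt M+\frac18<1$.

For Top-$k$ we have $\|\mathbf e_{t+1}\|\le\|\mathbf e_t\|+\eta$. Together with Eq. (3.1), this gives $\|\mathbf w_t\|\le2\eta T$. On this ball $A+\langle\mathbf a_z,\mathbf w\rangle>8$, which proves the claim about the linear term.

Finally, let $(v_j,v_j')$ minimize
$$H_{c_j}(\theta/2-v_j-v_j')+\tfrac\lambda2(v_j^2+v_j'^2).$$
Stationarity gives $v_j=v_j'\in[0,\theta/4]$. Comparison with $v_j=v_j'=\theta/4$ shows that the minimum is at most $\lambda\theta^2/16$. Set $\mathbf u=\mathbf v/2$ and all remaining coordinates to zero. At this point $(\mathbf m,\mathbf v,\mathbf v')\in\mathcal B_0$, the oscillators and the test vanish, and $\nabla F=0$. It is therefore a minimizer. Its norm is at most $\theta\sqrt M\le1$, and its risk is at most $H_1(A)+\lambda M\theta^2/16$. ■

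We say that a coordinate *fires* when the compressor keeps it. The next lemma shows that the fillers turn Top-$k$ into a fixed threshold. Call the filler errors *regular* if each is $0$ or $-\theta$, and at most $k/4$ are nonzero.

**Lemma 6.3** *Suppose that the filler errors are regular at step $t$. Suppose also that at most $k/4$ of the other coordinates of $\mathbf p_t$ have magnitude above $\theta$, and that none of the other coordinates has magnitude exactly $\theta$. Then a non-filler coordinate fires if and only if its magnitude exceeds $\theta$, and the filler errors are regular at step $t+1$.*

**Proof** A filler with error $0$ has $\mathbf p_t$-value $3\theta$ or $-\theta$. A filler with error $-\theta$ has value $2\theta$ or $-2\theta$. Thus all $k$ fillers have magnitude at least $\theta$, and no coordinate of smaller magnitude fires.

At least $k-\lceil k/4\rceil-k/4\ge k/4$ fillers have value $-\theta$. Hence at most $3k/4+k/4=k$ coordinates in total have magnitude above $\theta$, and all of them fire.

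The number of fillers that do not fire equals the number of non-fillers that do, so it is at most $k/4$. Each such filler retains the error $-\theta$. ■

Let $E$ be the event that every index in $[n]$ appears among $i_1,\dots,i_{T_1}$. Let $V$ be the set of values in $S$, and put $\mathbf b=(\mathbf 1+\mathbf s_V)/2\in\{0,1\}^M$.

**Lemma 6.4** *On $E$, the iterates of EF-SGD with Top-$k$ satisfy, for $t\le T+1$,*
$$y_{t,j}=b_j\,\theta''\Big\lfloor\frac{(t-1-t_j)_+}{QP}\Big\rfloor.\tag{6.9}$$
*Moreover, $\mathbf y_t\in K_z$ for all $z\in V$. On the filler and counter coordinates, $\mathbf w_t$ is within distance $\eta/16$ of $-\eta\sum_{s<t}\mathbf a_{z_{i_s}}$.*

**Proof** We first analyze a *reference run* on the non-filler coordinates. It omits the test term, uses $\mathbf a_z$ as the gradient of the linear term, and fires exactly the coordinates of magnitude above $\theta$. Steps 1–3 describe this run and form a joint induction on time. Step 4 identifies it with the Top-$k$ run.

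By Eq. (6.8), the reader's contributions $\eta\lambda\nabla\Psi$ have norms summing to at most $\theta/100$ over the whole run.

*Step 1: counters.* Drawing the value $z$ adds $-2\theta$ and $2\theta$ to the buffers of counters $z$ and $z+1$. These two counters fire. Every other counter holds only reader contributions and does not fire.

If $\nu$ counts the first $t-1$ draws, it follows that $\|\mathbf m_t-\mathbf m(\nu)\|\le\theta/100$. Steps 2 and 3 keep every $v_j,v_j'$ in $\{0,\theta+\kappa\}$, so the argument of the reader lies in $\mathcal B_\nu$. Hence $\Xi$ acts only at step $T_1+1$, when $\operatorname{supp}\nu=V$. It then adds $-\kappa s_{V,j}$ to the buffer of $v_j$ and $\kappa s_{V,j}$ to that of $v_j'$. The quadratic part of the reader exerts no force on a coordinate whose value is zero.

*Step 2: triggers.* While cell $j$ is at zero, its oscillator has zero gradient. By Eq. (6.3), its trigger adds $-\theta/t_j$ per step to the buffers of both $v_j$ and $v_j'$. Since $\kappa<\theta/t_j$, both magnitudes stay strictly below $\theta$ before step $t_j$.

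At step $t_j$, the two magnitudes are $\theta+\kappa$ and $\theta-\kappa$. Exactly one coordinate fires and moves to $\theta+\kappa$. It is $v_j$ if $b_j=1$, and $v_j'$ if $b_j=0$. The trigger has zero gradient from then on.

If $b_j=0$, then $v_j,u_j,y_j$ remain zero and receive no further force. The buffer of $v_j$ stays at magnitude $\theta-\kappa$, while $v_j'$ receives only reader contributions. No coordinate of this cell fires again. If $b_j=1$, then $v_j'$ likewise receives no further force and never fires.

*Step 3: oscillators.* Let $b_j=1$. Suppose that
$$v_j=\theta+\kappa,\qquad u_j\in\{0,\theta'\},\qquad 0\le y_j\le\rho.\tag{6.10}$$
Then Eq. (6.3) gives
$$|u_j-v_j/2|-\alpha y_j\ge0.49\theta-\theta/4\ge8c.$$
One oscillator term has slope $c$ and the other vanishes. The oscillator's gradient in $(u_j,v_j,y_j)$ is therefore
$$c\,(-1,\tfrac12,-\alpha)\ \text{ if }u_j=0,\qquad c\,(1,-\tfrac12,-\alpha)\ \text{ if }u_j=\theta'.$$

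Since $\eta c(P-1)<\theta<\eta cP$, the coordinate $u_j$ fires at steps $t_j+P,t_j+2P,\dots$. Its value alternates between $\theta'$ and $0$.

The oscillator's accumulated contribution to the buffer of $v_j$ stays in $[0,\theta'/2]$. Including the reader, that buffer has magnitude below $0.52\theta$. Thus $v_j$ never fires again.

The force on $y_j$ has constant sign, and $\eta c\alpha(QP-1)<\theta<\eta c\alpha QP$. Thus $y_j$ increases by $\theta''$ once every $QP$ steps. This gives Eq. (6.9) and $y_j\le\rho$, so Eq. (6.10) persists.

*Step 4: return to Top-$k$.* Put $\rho_t=\theta''(t-T_1)_+/(QP)\le\rho$. Since $t_j+1-T_1\le P$, Eq. (6.9) implies
$$\|\mathbf y_t-\rho_t\mathbf b\|_\infty\le2\theta''\le\rho/100.\tag{6.11}$$
For $V'\ne V$, Eq. (6.5) gives $\langle\mathbf s_{V'},\mathbf b\rangle\le M/10$. Hence
$$\langle\mathbf s_{V'},\mathbf y_t\rangle\le0.11\rho M<\rho M/8.$$
If $z\in V$, every set $V'\not\ni z$ differs from $V$, so $\mathbf y_t\in K_z$. The omitted test term thus has zero gradient for every training example.

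Cells in group $l$ fire only at steps congruent to $T_1+l$ modulo $P$. Since $B<P$, at most one group fires in a step, with at most two coordinates per cell. Including the counters, at most $2r+2\le k/4$ coordinates fire. Steps 1–3 also show that no magnitude ever equals $\theta$.

The filler errors start at zero. Lemma 6.3 and induction now show that the Top-$k$ run agrees with the reference run, and that its filler errors remain regular. Their norm is at most $\theta\sqrt k/2$. Adding the counter deviation $\theta/100$ gives at most $\theta\sqrt k=\eta/16$, which proves the last claim. ■

**Proof of Theorem 4.3** For sufficiently large $C_0$,
$$\Pr(E^c)\le ne^{-T_1/n}\le10^{-4}/n.$$
Let $\bar{\mathbf y}$ be the $\mathbf y$-part of $\mathcal A(S)$. We have
$$\frac1T\sum_{t=1}^T\rho_t=\rho\,\frac{T-T_1}{2T}\ge\frac{3\rho}8,\qquad \langle\mathbf s_V,\mathbf b\rangle\ge0.45M.$$
On $E$, Eq. (6.11) therefore gives $\langle\mathbf s_V,\bar{\mathbf y}\rangle\ge0.158\rho M$. Together with Lemma 6.4, this shows that
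$$\bar{\mathbf y}\in K_z\quad(z\in V),\qquad \operatorname{dist}(\bar{\mathbf y},K_z)\ge0.03\rho\sqrt M\quad(z\notin V).\tag{6.12}$$
Since $|V|\le N/4$, the test term at the output has empirical mean zero and population mean at least $h$.

*Excess risk.* On $E$ we have $F(\mathcal A(S))\ge H_1(A)+h$. By Lemma 6.2, the excess risk is at least $h/2$ on $E$, and it is always nonnegative. Eq. (6.7) gives the claim. This argument holds for every index sequence in $E$, which also proves the assertion about epochs in Remark 5.3.

*Generalization gap.* Define
$$\bar{\mathbf a}=\frac1n\sum_{i=1}^n\mathbf a_{z_i},\qquad \hat{\mathbf w}=-\frac\eta T\sum_{t=1}^T\sum_{s<t}\mathbf a_{z_{i_s}},$$
$$X=F(\mathcal A(S))-F_S(\mathcal A(S))+\langle\bar{\mathbf a},\hat{\mathbf w}\rangle.$$
Only the linear and test terms depend on $z$. On $E$, Lemma 6.4 and Eq. (6.12) give
$$X\ge h-\langle\bar{\mathbf a},\mathcal A(S)-\hat{\mathbf w}\rangle\ge h-\eta/64.$$
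Outside $E$ we have $X\ge-5\eta T$, because the losses are $1$-Lipschitz and agree at zero, and $\|\mathcal A(S)\|\le2\eta T$. Furthermore,
$$-\mathbb E\langle\bar{\mathbf a},\hat{\mathbf w}\rangle=\frac{\eta(T-1)}2\,\mathbb E\|\bar{\mathbf a}\|^2\ge\frac{\eta(T-1)}{512n}.$$
Since $T/n$ is large, these estimates yield
$$\mathrm{gen}\ge\frac h2+\frac{\eta(T-1)}{512n}-\frac\eta{64}-\frac{5\eta T}{10^4n}\ge\frac h2+\frac{\eta T}{1000n}.$$

*Stability.* The last inequality and Lemma 3.3(a) give $\epsilon\gtrsim\eta T/n$. For each $i$, with probability at least $1/2$, the event $E$ holds and $z_i'\notin V$. Apply Eq. (6.12) to both runs. The $\mathbf y$-part of $\mathcal A(S^{(i)})$ lies in $K_{z_i'}$, whereas that of $\mathcal A(S)$ is at distance at least $0.03\rho\sqrt M$ from this set. Hence $\epsilon^2\gtrsim\rho^2M\gtrsim\eta^3T/\delta$. ■

## 7 Proofs on Applications

### 7.1 Random-k Sparsification

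**Proof of Theorem 5.1** Use the same indices and coordinate sets in both runs, and let $\Delta$ denote differences between them. Let $\Delta\mathbf g_t$ be the difference of the stochastic gradients, and put
$$U_t^2=\|\Delta\mathbf x_t\|^2+\|\Delta\mathbf e_t\|^2.$$
For a fixed coordinate set, the compressor is linear. Taking expectation over that set alone gives
$$\mathbb E\|\Delta\mathbf e_{t+1}\|^2=(1-\delta)\|\Delta\mathbf e_t+\eta\Delta\mathbf g_t\|^2\le\Big(1-\frac\delta2\Big)\|\Delta\mathbf e_t\|^2+\frac{2\eta^2}\delta\|\Delta\mathbf g_t\|^2.$$
If both runs use the same example, co-coercivity and Young's inequality give
$$\|\Delta\mathbf x_{t+1}\|^2\le\|\Delta\mathbf x_t\|^2+\frac\delta2\|\Delta\mathbf e_t\|^2+\Big(-2\eta+\eta^2+\frac{2\eta^2}\delta\Big)\|\Delta\mathbf g_t\|^2.$$
Since $\eta^2+4\eta^2/\delta\le2\eta$, the conditional mean of $U_{t+1}^2$ is then at most $U_t^2$. By Jensen's inequality, that of $U_{t+1}$ is at most $U_t$.

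The differing example is drawn with probability $1/n$. In that case $\|\Delta\mathbf g_t\|\le2$, so $U_{t+1}\le U_t+2\sqrt2\eta$. Consequently,
$$\mathbb E\|\Delta\mathbf w_t\|\le\sqrt2\,\mathbb EU_t\le4\eta T/n.$$
Averaging proves the stability bound. The risk bound follows from Lemma 3.3(a) and Theorem 4.1(a). ■

### 7.2 Top-k Sparsification

**Proof of Corollary 5.2** The hypotheses give $\eta\le\delta/6$ and $\max\{C_0,1/\delta\}\le\eta T\le n$. Also $\eta^3T/\delta=1/(\delta\sqrt T)\le1$. Apply Theorems 4.1 and 4.3. ■

**Proof of Corollary 5.4** Put $\eta_*=\delta^{1/4}T^{-1/2}$ and $R=\delta^{-1/4}T^{-1/2}$. Then
$$R=\frac1{\eta_*T}=\frac{\eta_*^3T}\delta.$$
For large $C_1$, the assumption on $T$ gives $\sqrt n/T\le\delta/6$, $\eta_*T\ge C_0$ and $\eta_*^2/\delta^2\le R\le1$.

For the upper bounds, use Theorem 5.1 with $\eta=\sqrt n/T$ for Random-$k$. Use Theorem 4.1 with $\eta=\min\{\sqrt n/T,\eta_*\}$ for Top-$k$.

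We next prove the lower bound $R$ for Top-$k$. If $\eta\ge\eta_*$, it follows from Theorem 4.3. If $\eta<\eta_*$, take the deterministic loss $H_a(1-w)$, where $w$ is the first coordinate and $a=R/16$. It has a minimizer of norm one. Only one gradient coordinate is nonzero, so Top-$k$ leaves each update unchanged. Every iterate has $w\le\eta Ta\le1/16$, and the excess risk is at least $H_a(15/16)\gtrsim R$.

Finally, the lower bound $n^{-1/2}$ holds for every algorithm by the usual two-point argument. Take the loss $H_{1/16}(1-zw)$ with $z\in\{\pm1\}$ and $\mathbb Ez=\pm\beta$, where $\beta=1/(4\sqrt n)$. Both problems have a minimizer with $|w|\le1$. On $[-1/2,1/2]$ their risks are affine with slopes $\mp\beta/16$. By convexity, an output with $w\,\mathbb Ez\le0$ has excess risk at least $\beta/32$.

The Kullback–Leibler divergence between the two sample laws is at most $3n\beta^2$. By Pinsker's inequality, their total variation distance is below $1/2$. Under one of the two laws, the event $w\,\mathbb Ez\le0$ therefore has probability at least $1/4$. ■

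## 8 Conclusions

Error feedback gives Top-$k$ and Random-$k$ the same optimization guarantee, but their generalization differs on smooth convex problems. For $\eta\le\delta/6$, Random-$k$ retains the stability of SGD. In the regime of Remark 4.4, Top-$k$ incurs an additional worst-case gap of order $\eta^3T/\delta$, the largest possible for a $\delta$-contractive compressor. The SGD-type guarantees of Zeng and Lei (2026) therefore cannot be extended to Top-$k$ with error feedback without further restrictions.

Our lower bound is a worst-case construction in exact arithmetic, for one worker and one example per step. We have not shown that the term $\eta^2/\delta^2$ is necessary when $\eta T<1/\delta$. The corresponding rates for minibatches and for several workers also remain to be determined.
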